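# A one-quarter theorem for GMRES applied to normal ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a compact normal operator on a complex Hilbert space, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $g=Af$. We prove that $m$ steps of GMRES, started from zero, leave a residual of norm at most $4\sigma_{m+1}\|f\|$. This is four times the worst-case residual of the truncated singular value decomposition with $m$ terms. Nothing is assumed about the arguments of the eigenvalues or their rate of decay. The constant 4, which comes from Koebe's theorem, is the smallest one valid for all $m$. For self-adjoint operators the smallest such constant is $4/\pi$. Without normality the residuals can tend to zero arbitrarily slowly, even if the singular values decay geometrically.

**Keywords.** Linear ill-posed problem, Normal operator, GMRES, Truncated SVD, Koebe one-quarter theorem.

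## 1 Introduction

Let $A$ be a compact operator on a separable complex Hilbert space $\mathcal H$, and consider the equation

$$Af=g. \tag{1}$$

The usual benchmark for a projection method is the truncated singular value decomposition (TSVD). With $m$ terms, its largest residual over all $\|f\|\le1$ is $\sigma_{m+1}$, and no fixed $m$-dimensional trial space does better. GMRES uses neither the singular vectors nor the adjoint, and it is natural to ask how much is lost in this way.

Novati [19] compared the GMRES residuals $r_m$ with the singular values and with the TSVD residuals. Theorem 15 of that paper asserts that $\{\|r_m\|\}\in\ell_p$ whenever $\{\sigma_j\}\in\ell_p$ and (1) is solvable. Its proof relies on the boundedness of the iterates of the Full Orthogonalization Method, and we shall see that the assertion fails for general operators. The comparison nevertheless suggests a sharper question. *If $A$ is normal, does GMRES keep pace with the TSVD at every step, up to a constant independent of the operator, and what is the best constant?*

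The classical approach is to annihilate the leading eigenvalues, as in [3]. The residual polynomial $\prod_{j\le m}(1-z/\lambda_j)$ gives

$$\|r_m\|\le\sigma_{m+1}\|f\|\prod_{j=1}^m\Big(1+\frac{\sigma_{m+1}}{\sigma_j}\Big).$$

For semidefinite operators the product can be omitted; see [11] for the theory of this case. In general it can be as large as $2^m$, and it grows exponentially for $\sigma_j=j^{-a}$, $a>0$.

The singular value bounds of Moret [16] and Blechta [2] require a bounded inverse. Nevanlinna's theory [13, 17, 18] obtains estimates from the geometry of the spectrum and the growth of the resolvent. For Hermitian problems, MINRES is compared with the TSVD in [12, 14]. For compact normal operators, Caruso [4] showed that a solvable equation has a solution in the closure of the Krylov subspaces, a property that can fail without normality [5]. To our knowledge, no bound by an absolute constant times $\sigma_{m+1}\|f\|$ has been given for normal operators.

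We prove that, for every compact normal $A$ and every $m$,

$$\|r_m\|\le4\,\sigma_{m+1}\|f\|. \tag{2}$$

More generally, $\|r_m\|\le(4\sigma_{m+1})^\nu\|w\|$ if $g=|A|^\nu w$ and $\nu>0$. For each $\nu$, the constant $4^\nu$ is the smallest one valid for all $m$. The proof uses Koebe's theorem on a component of a lemniscate, a device familiar from Smale's work on polynomials [21]. The new step is a degree argument. It produces a residual polynomial that is small at $m$ prescribed points and whose lemniscate has a component of nearly maximal conformal radius at the origin.

Section 2 fixes the notation, and Section 3 solves the polynomial problem. Section 4 contains (2), its self-adjoint version, and the $\ell_p$ estimate of [19] for normal operators, with an optimal constant. Section 5 treats sharpness and the role of normality.

## 2 GMRES and the truncated expansion

Let $\mathcal K_m(A,g)=\operatorname{span}\{g,Ag,\dots,A^{m-1}g\}$. We denote by $\Pi_m$ the set of polynomials $q$ of degree at most $m$ with $q(0)=1$, and identify it with $\mathbb R^{2m}$. Throughout, GMRES starts from zero and runs in exact arithmetic, so that

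$$\|r_m\|=\min_{x\in\mathcal K_m(A,g)}\|g-Ax\|=\min_{q\in\Pi_m}\|q(A)g\|. \tag{3}$$

A compact normal operator has the expansion $Ax=\sum_j\lambda_j\langle x,\varphi_j\rangle\varphi_j$, with orthonormal $\varphi_j$ and $\sigma_j=|\lambda_j|$. If the rank is finite, the remaining singular values are zero. We write $|A|=(A^*A)^{1/2}$ and $g_j=\langle g,\varphi_j\rangle$. The norm of the $m$-th TSVD residual is

$$\tau_m=\Big\|g-\sum_{j\le m}g_j\varphi_j\Big\|.$$

Let $\mathbb D$ be the open unit disk. By the Riemann map of a simply connected domain $\Omega\ne\mathbb C$ containing 0, we mean the conformal map $F$ of $\mathbb D$ onto $\Omega$ with $F(0)=0$ and $F'(0)>0$. We need two classical results.

**Theorem 1** (Koebe, [20, §1.3]) *The domain $\Omega$ contains the disk $|z|<F'(0)/4$.*

**Theorem 2** (Carathéodory, [20, Th. 1.8]) *Let $F_n$ and $F$ be the Riemann maps of $\Omega_n$ and $\Omega$. Suppose that each point of $\Omega$ has a neighborhood contained in $\Omega_n$ for all large $n$, and that each point of $\partial\Omega$ is a limit of points $z_n\in\partial\Omega_n$. Then $F_n\to F$ locally uniformly in $\mathbb D$.*

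We also use the basic properties of the Brouwer degree [7, Ch. 1].

## 3 Polynomials that are small on a disk and at $m$ points

Fix $\nu>0$ and $m\ge1$. For $q\in\Pi_m$ put

$$u_q(z)=|z|^\nu|q(z)|,$$

and let $\Omega_q$ be the component of $\{u_q<1\}$ that contains 0. This domain is bounded, and $u_q=1$ on its boundary. It is simply connected by the maximum principle, since $u_q$ is subharmonic. We denote its Riemann map by $F_q$.

**Lemma 3** *Let $F_q(\zeta_1),\dots,F_q(\zeta_k)$ be the zeros of $q$ in $\Omega_q$, repeated according to multiplicity. Then*

$$F_q'(0)^\nu=\prod_{i=1}^k|\zeta_i|. \tag{4}$$

**Proof.** The function

$$\log u_q(F_q(\zeta))-\nu\log|\zeta|-\sum_{i=1}^k\log\Big|\frac{\zeta-\zeta_i}{1-\overline{\zeta_i}\zeta}\Big|$$

extends harmonically to $\mathbb D$ and tends to 0 as $|\zeta|\to1$. Hence it vanishes identically. Letting $\zeta\to0$ gives (4). ■

We therefore want the zeros of $q$ to stay outside $\Omega_q$, or close to its boundary in the coordinate $\zeta$. To find such polynomials we introduce a map that pulls the interior of $\Omega_q$ towards the origin.

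Fix $\theta\in(0,1)$ and put $\theta'=(1+\theta)/2$. Choose a continuous function $h:[0,1]\to[0,1]$ that vanishes exactly on $[0,\theta]$ and equals 1 on $[\theta',1]$. On the Riemann sphere $\widehat{\mathbb C}$ define

$$T_q(z)=\begin{cases}F_q\big(h(|\zeta|)\,\zeta\big),& z=F_q(\zeta)\in\Omega_q,\\ z,& z\notin\Omega_q.\end{cases}$$

Then $T_q(\Omega_q)\subseteq\Omega_q$. Moreover, $T_q(z)=0$ if and only if $z=F_q(\zeta)$ with $|\zeta|\le\theta$.

**Lemma 4** *The map $(q,z)\mapsto T_q(z)$ is continuous from $\Pi_m\times\widehat{\mathbb C}$ to $\widehat{\mathbb C}$.*

**Proof.** Let $q_n\to q$. We first check the hypotheses of Theorem 2. A compact subset of $\Omega_q$ lies in a compact connected subset of $\Omega_q$ containing 0. On the latter set $u_{q_n}<1$ for large $n$, so it is contained in $\Omega_{q_n}$.

Now take a disk centered at a point of $\partial\Omega_q$. It contains a point of $\Omega_q$, which belongs to $\Omega_{q_n}$ for large $n$. It also contains a point where $u_q>1$, because $\log u_q$ is harmonic and nonconstant near the center. That point lies outside $\Omega_{q_n}$ for large $n$. Thus the disk meets $\partial\Omega_{q_n}$ for large $n$, and Theorem 2 gives $F_{q_n}\to F_q$ locally uniformly.

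Let $z_n\to z$. If $z=F_q(\zeta)\in\Omega_q$, Hurwitz's theorem gives $\zeta_n\to\zeta$ with $F_{q_n}(\zeta_n)=z_n$ for large $n$. Hence $T_{q_n}(z_n)\to T_q(z)$.

If $z\notin\Omega_q$, then $z_n\notin F_{q_n}(\{|\zeta|\le\theta'\})$ for large $n$. Otherwise a subsequence would give $z\in F_q(\{|\zeta|\le\theta'\})$. Therefore $T_{q_n}(z_n)=z_n$ for large $n$, and these points converge to $z=T_q(z)$. ■

Every $q\in\Pi_m$ can be written as

$$q(z)=\prod_{j=1}^m(1-z/a_j),\qquad a_j\in\widehat{\mathbb C}\setminus\{0\},$$

where zeros at infinity account for a degree smaller than $m$. The numbers $1/a_j$ are the roots of the monic polynomial $z^mq(1/z)$. In particular, the zeros of a convergent sequence in $\Pi_m$ can be numbered so that they converge on the sphere. Define

$$\mathcal O=\{q\in\Pi_m:\ T_q(a_j)\ne0\ \text{ for } j=1,\dots,m\},$$

$$\Gamma:\mathcal O\to\Pi_m,\qquad \Gamma(q)(z)=\prod_{j=1}^m\Big(1-\frac z{T_q(a_j)}\Big).$$

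By Lemma 4, $\mathcal O$ is open and $\Gamma$ is continuous. If $q\in\mathcal O$, every factor in (4) exceeds $\theta$, and Theorem 1 gives

$$u_q(z)<1\quad\text{for }|z|<\tfrac14\theta^{m/\nu}. \tag{5}$$

Cauchy's estimates then show that $\mathcal O$ is bounded.

**Lemma 5** *The map $\Gamma$ is onto.*

**Proof.** We first show that preimages of compact sets are compact. Let $q_n\in\mathcal O$, and suppose that $\Gamma(q_n)$ is bounded. The reciprocals of the zeros of $\Gamma(q_n)$ are then bounded. Hence $|T_{q_n}(a)|\ge c>0$ for all $n$ and all zeros $a$ of $q_n$. Since $\mathcal O$ is bounded, a subsequence of $q_n$ converges to some $q\in\Pi_m$. By Lemma 4, $|T_q(a)|\ge c$ for every zero $a$ of $q$. Thus $q\in\mathcal O$, which proves the claim.

Next consider the constant polynomial 1. We have $T_q(a)=\infty$ only for $a=\infty$, so $\Gamma(q)=1$ only for $q=1$. If $q$ is close to 1, then $u_q>1$ on $|z|=2$, and $q$ has no zeros in $|z|\le2$. In this case $\Omega_q$ contains no zero of $q$. Hence $\mathcal O$ contains a neighborhood of 1 on which $\Gamma$ is the identity.

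Let $\mathcal B\subset\Pi_m$ be any open ball containing 1, and put $\mathcal V=\Gamma^{-1}(\mathcal B)$. The closure of the open set $\mathcal V$ is a compact subset of $\mathcal O$, and $\Gamma(\partial\mathcal V)$ does not meet $\mathcal B$. The degree $\deg(\Gamma,\mathcal V,\cdot)$ is therefore constant on $\mathcal B$. By the preceding paragraph and excision, its value at 1 is one. Consequently $\mathcal B\subseteq\Gamma(\mathcal O)$. ■

**Theorem 6** *Let $\nu>0$, $s>0$, $m\ge0$ and $z_1,\dots,z_m\in\mathbb C$. There is $q\in\Pi_m$ such that*

$$|z|^\nu|q(z)|\le(4s)^\nu\quad\text{for all } z\in\{|z|\le s\}\cup\{z_1,\dots,z_m\}. \tag{6}$$

**Proof.** The case $m=0$ is trivial. By scaling we may take $s=1/4$. We may also assume that all $z_j\neq0$, since the origin already belongs to the disk.

Fix $\theta\in[1/2,1)$. Lemma 5 provides $q_\theta\in\mathcal O$ with $\Gamma(q_\theta)=\prod_j(1-z/z_j)$. After renumbering its zeros, $z_j=T_{q_\theta}(a_j)$ for all $j$. If $a_j\in\Omega_{q_\theta}$, then $z_j\in\Omega_{q_\theta}$. Otherwise $z_j=a_j$ is a zero of $q_\theta$. In both cases $u_{q_\theta}(z_j)<1$.

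By (5), the polynomials $q_\theta$ form a bounded family. Any limit point as $\theta\to1$ satisfies (6). ■

## 4 Convergence analysis

**Theorem 7** *Let $A$ be compact and normal, and let $m\ge0$ and $\nu>0$. For each $s>0$ with $s\ge\sigma_{m+1}$ there is $q\in\Pi_m$ such that*

$$|q(z)|\le4^\nu\min\{1,(s/|z|)^\nu\} \tag{7}$$

*on the disk $|z|\le s$ and on the spectrum of $A$. Consequently,*

$$\|r_m\|\le(4\sigma_{m+1})^\nu\|w\|\quad\text{if } g=|A|^\nu w, \tag{8}$$

*and $\|r_m\|\le4\sigma_{m+1}\|f\|$ if $g=Af$.*

**Proof.** At most $m$ points of the spectrum lie outside the disk $|z|\le s$. Apply Theorem 6 to a list of $m$ points that includes them. This gives (7) at these points and on the circle $|z|=s$. Inside the circle, (7) follows from the maximum principle.

By the spectral theorem, $\|q(A)|A|^\nu\|\le(4s)^\nu$. Using (3) and letting $s\downarrow\sigma_{m+1}$, we obtain (8). For $\nu=1$ we also have $\|q(A)A\|\le4s$, which gives the last assertion. ■

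The same polynomial compares the two methods for an individual right-hand side, which need not belong to the range of $A$.

**Corollary 8** *Let $A$ be compact and normal, with $\sigma_{m+1}>0$. For every $g\in\mathcal H$ and $\nu>0$,*

$$\|r_m\|^2\le16^\nu\Big(\tau_m^2+\sum_{j\le m}\Big(\frac{\sigma_{m+1}}{\sigma_j}\Big)^{2\nu}|g_j|^2\Big). \tag{9}$$

*If $A$ has infinite rank and $g=Af$, then $\|r_m\|=o(\sigma_{m+1})$.*

**Proof.** Inequality (9) follows from (3) and (7) with $s=\sigma_{m+1}$. For $g=Af$ and $\nu=2$ it reads

$$\frac{\|r_m\|^2}{\sigma_{m+1}^2}\le256\sum_j\min\Big\{\frac{\sigma_j}{\sigma_{m+1}},\frac{\sigma_{m+1}}{\sigma_j}\Big\}^2|\langle f,\varphi_j\rangle|^2 .$$

The right-hand side tends to zero by dominated convergence. ■

For example, suppose that $\sigma_j\asymp j^{-a}$ and $|g_j|\asymp j^{-b}$, with $a>0$ and $b>1/2$. Taking $2a\nu>2b-1$ in (9) gives $\|r_m\|=O(\tau_m)$.

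With noisy data, the Krylov subspace contains an approximation of optimal order as soon as its index reaches the corresponding TSVD truncation index.

**Corollary 9** *Let $A$ be compact and normal. Suppose that $f=|A|^\nu w$ with $\nu>0$ and $w\ne0$, and that $\|g^\delta-Af\|\le\delta$ with $\delta>0$. If $\sigma_{m+1}\le(\delta/\|w\|)^{1/(\nu+1)}$, then some $x\in\mathcal K_m(A,g^\delta)$ satisfies*

$$\|f-x\|\le(2\cdot4^\nu+1)\,\delta^{\nu/(\nu+1)}\|w\|^{1/(\nu+1)}.$$

**Proof.** Take $q$ from Theorem 7 with $s=(\delta/\|w\|)^{1/(\nu+1)}$, and put $\tilde q(z)=(1-q(z))/z$. By (7) and the maximum principle, $|\tilde q|\le(1+4^\nu)/s$ on the spectrum. For $x=\tilde q(A)g^\delta$ we have

$$f-x=q(A)f-\tilde q(A)(g^\delta-Af).$$

Hence $\|f-x\|\le(4s)^\nu\|w\|+(1+4^\nu)\delta/s$, which is the stated bound. ■

**Remark 10** *If $A=XNX^{-1}$ with $N$ compact and normal, and $g=Af$, then Theorem 7 applied to $N$ gives $\|r_m\|\le4\|X\|\|X^{-1}\|\,|\lambda_{m+1}|\,\|f\|$.*

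### 4.1 The self-adjoint case

On the real line the constant improves, even for indefinite operators. We use the Lagrange formula for the minimax problem on $m+1$ points, as in [15]. We then estimate a triangular matrix by the Volterra operator, in the manner of [6, 9].

**Theorem 11** *If $A$ is compact and self-adjoint and $g=Af$, then*

$$\|r_m\|\le\frac4\pi\,\sigma_{m+1}\|f\|,\qquad m\ge0.$$

**Proof.** We may assume that $m\ge1$ and that $A$ has at least $n=m+1$ distinct nonzero eigenvalues, the other cases being immediate. For each nonzero eigenvalue $z$, consider the set of real $q\in\Pi_m$ with $|zq(z)|\le\frac4\pi\sigma_{m+1}$. These are closed convex subsets of an $m$-dimensional real affine space, and any $m$ of them have bounded intersection. By Helly's theorem, it suffices to show that any $n$ of them have a common point.

Let $z_1,\dots,z_n$ be distinct nonzero eigenvalues, and put

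$$x_i=\frac1{z_i},\qquad c_i=\frac{x_i^n}{\prod_{j\ne i}(x_i-x_j)},\qquad L=\sum_{i=1}^n|c_i|.$$

Lagrange interpolation gives

$$q(0)=\sum_{i=1}^nc_iz_iq(z_i),\qquad \deg q\le m. \tag{10}$$

The polynomial determined by $z_iq(z_i)=\operatorname{sgn}(c_i)/L$ therefore belongs to $\Pi_m$. Since $\min_i|z_i|\le\sigma_{m+1}$, it remains to prove that

$$\max_i|x_i|\le\frac4\pi L. \tag{11}$$

Let $B=\operatorname{diag}(x_i)$, and choose real vectors $a,b$ with $a_ib_i=c_i$ and $\|a\|\|b\|=L$. By partial fractions,

$$\det(\omega I-B+ab^*)=\prod_j(\omega-x_j)\Big(1+\sum_i\frac{c_i}{\omega-x_i}\Big)=\omega^n .$$

Thus $B-ab^*$ is strictly upper triangular in some orthonormal basis. From now on we use coordinates in that basis, so that $B_{ij}=a_i\overline{b_j}$ for $i\ge j$. As $B$ is Hermitian, every unit vector $y$ satisfies

$$|\langle By,y\rangle|\le\sum_i|a_i||b_i||y_i|^2+2\sum_{i>j}|a_i||b_j||y_i||y_j|. \tag{12}$$

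Divide $[0,1]$ into consecutive intervals of lengths $|y_i|^2$. On the $i$-th interval, if it has positive length, set $\alpha=|a_i|/|y_i|$ and $\beta=|b_i|/|y_i|$. Then $\|\alpha\|_{L^2}\le\|a\|$ and $\|\beta\|_{L^2}\le\|b\|$, and the right-hand side of (12) equals

$$2\int_0^1\alpha(t)\int_0^t\beta(t')\,dt'\,dt.$$

The Volterra operator on $L^2(0,1)$ has norm $2/\pi$. Hence $\|B\|\le4L/\pi$, which is (11). ■

### 4.2 Products of the residual norms

For geometric means of the residual norms, the factor 4 can be removed. The proof combines a determinant estimate of Moret's type [16] with a convexity inequality supplied by normality.

**Theorem 12** *Let $A$ be compact and normal, and let $g=Af$. For every $m\ge0$ and $p>0$,*

$$\prod_{j=0}^m\|r_j\|\le\|f\|^{m+1}\prod_{j=1}^{m+1}\sigma_j,\qquad \sum_{j\ge0}\|r_j\|^p\le\|f\|^p\sum_{j\ge1}\sigma_j^p. \tag{13}$$

**Proof.** For the first inequality we may assume that $r_m\ne0$. The operator $A$ is injective on its range. A linear relation among $g,\dots,A^mg$ would therefore give $q(A)g=0$ for some $q\in\Pi_m$, so these vectors are independent. It follows that the volumes

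$$V_j^{(k)}=\|A^kf\wedge A^{k+1}f\wedge\dots\wedge A^{k+j-1}f\|,\qquad V_0^{(k)}=1,$$

are positive for $j\le m+1$ and $k=0,1,2$. They satisfy

$$\|r_j\|=\frac{V_{j+1}^{(1)}}{V_j^{(2)}},\qquad V_{j+1}^{(0)}\le\|f\|V_j^{(1)},\qquad \big(V_j^{(1)}\big)^2\le V_j^{(0)}V_j^{(2)}.$$

The first relation expresses a distance as a ratio of volumes, and the second is Hadamard's inequality. For the third, observe that the exterior power $C=\wedge^jA$ is normal, so

$$\|C\xi\|^2\le\|C^*C\xi\|\|\xi\|=\|C^2\xi\|\|\xi\|,$$

and take $\xi=f\wedge\dots\wedge A^{j-1}f$.

Put $d_j=V_j^{(1)}/V_j^{(0)}$. Then $d_0=1$ and $d_j\le\|\wedge^jA\|=\sigma_1\cdots\sigma_j$. For $0\le j\le m$, the three relations give

$$\|r_j\|\le\frac{V_{j+1}^{(1)}V_j^{(0)}}{\big(V_j^{(1)}\big)^2}=\frac{d_{j+1}}{d_j}\,\frac{V_{j+1}^{(0)}}{V_j^{(1)}}\le\frac{d_{j+1}}{d_j}\,\|f\|.$$

Multiplying these inequalities proves the first part of (13).

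For nonnegative nonincreasing sequences, domination of all partial products implies domination of the sums of $p$-th powers [1, Ch. II]. This gives the second part. ■

Both inequalities become equalities when $A$ is a cyclic permutation matrix and $f$ is a coordinate vector.

## 5 Sharpness of the estimates

Our lower bounds come from quadrature formulas for the value at the origin.

**Lemma 13** *Let $z_1,\dots,z_n\ne0$ and $\beta\ne0$, and suppose that $\sum_i\gamma_iq(z_i)=\beta$ for all $q\in\Pi_m$. Put $L=\sum_i|\gamma_i||z_i|^{-\nu}$ and $A=\operatorname{diag}(z_i)$. There is a unit vector $w$ such that, for $g=|A|^\nu w$, we have $\|r_m\|\ge|\beta|/L$.*

**Proof.** Take $w_i=(|\gamma_i||z_i|^{-\nu}/L)^{1/2}$. For every $q\in\Pi_m$, the Cauchy–Schwarz inequality gives

$$|\beta|\le L\sum_iw_i^2|z_i|^\nu|q(z_i)|\le L\|q(A)g\|.\qquad■$$

For $\nu=1$, the vector $g$ of the lemma has the form $Af$ with $\|f\|=1$.

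**Theorem 14** *Let $\nu>0$ and $C<4^\nu$. There are an integer $m$, an invertible diagonal matrix $A$ and a unit vector $w$ such that $\|r_m\|>C\sigma_{m+1}^\nu$ for $g=|A|^\nu w$.*

**Proof.** We place the eigenvalues on a lemniscate that imitates the extremal domain of Theorem 1. Fix $r\in(0,1)$ and $\varepsilon>0$. Let $K$ be the image of $|\zeta|\le r$ under the Koebe function $k(\zeta)=\zeta/(1-\zeta)^2$. This is a closed Jordan domain that does not contain $-1/4$. By Runge's theorem there is a polynomial $Q$, of degree $d$ say, with

$$\max_K|Q|<1<|Q(-1/4)|.$$

After multiplying $Q$ by a constant close to 1, we may assume that no critical value of $Q$ has modulus 1. Then $E=\{|Q|\le1\}$ is a finite union of disjoint closed Jordan domains with analytic boundaries. Put $\Lambda=\partial E$.

Let $G$ be the component of the interior of $E$ that contains $K$. Let $\chi:G\to\mathbb D$ be the inverse of its Riemann map, and write $\chi'(0)=1/R$. The Schwarz lemma, applied to $\chi(k(r\zeta))$, gives $R\ge r$. The map $\chi$ extends conformally to a neighborhood of $\overline G$. There we define

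$$S_0(z)=R\,\chi'(z)\Big(\frac z{R\,\chi(z)}\Big)^{\nu+1},$$

with the branch for which $S_0(0)=1$. Near the other components of $E$ we put $S_0=0$. Then

$$\frac1{2\pi}\int_\Lambda\frac{|S_0(z)|}{|z|^{\nu+1}}\,|dz|=\frac{R^{-\nu}}{2\pi}\int_{\partial G}|\chi'(z)|\,|dz|=R^{-\nu}.$$

Runge's theorem now gives a polynomial $S$, of degree $e$ say, with $S(0)=1$ and

$$J:=\frac1{2\pi}\int_\Lambda\frac{|S(z)|}{|z|^{\nu+1}}\,|dz|\le r^{-\nu}+\varepsilon .$$

For large $N$, let $Z_N\subset\Lambda$ be the set of the $Nd$ distinct solutions of $Q^N=1$, and put $m=Nd-e-1$. For $q\in\Pi_m$, the rational function $qS/(z(1-Q^N))$ is $O(z^{-2})$ at infinity. Its residues therefore sum to zero:

$$\sum_{z\in Z_N}\frac{S(z)Q(z)}{NzQ'(z)}\,q(z)=\frac1{1-Q(0)^N}=:\beta_N .$$

Here $\beta_N\to1$, because $0\in K$. The quantity $L$ of Lemma 13 is

$$L_N=\frac1N\sum_{z\in Z_N}\frac{|S(z)|}{|z|^{\nu+1}|Q'(z)|}.$$

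Since $Q$ is a covering of the unit circle by $\Lambda$, this is a Riemann sum for $J$ in the variable $\arg Q$. Hence $L_N\to J$.

Finally, $\Lambda$ meets the segment $(-1/4,0)$, so an arc of $\Lambda$ lies in $|z|<1/4$. For large $N$ this arc contains at least $e+1$ points of $Z_N$. The diagonal matrix with spectrum $Z_N$ has order $m+1+e$, and therefore $\sigma_{m+1}<1/4$. With the vectors provided by Lemma 13,

$$\liminf_{N\to\infty}\frac{\|r_m\|}{\sigma_{m+1}^\nu}\ge\frac{4^\nu}{r^{-\nu}+\varepsilon}.$$

The right-hand side exceeds $C$ when $r$ is close to 1 and $\varepsilon$ is small. ■

**Proposition 15** *For each $m\ge1$ there are an invertible real diagonal matrix $A$ and a unit vector $f$ such that, with $g=Af$ and $n=m+1$,*

$$\|r_m\|\ge\frac1n\cot\Big(\frac\pi{4n}\Big)\sigma_{m+1}.$$

*Hence $4/\pi$ is the smallest constant for which Theorem 11 holds for all $m$.*

**Proof.** Let $C_n$ be the Chebyshev polynomial of the first kind, and put $t=\cos(\pi/2n)$. Take the eigenvalues

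$$z_i=\cos\big((i-1)\pi/n\big)-t,\qquad i=1,\dots,n.$$

The polynomial $P(z)=C_n(z+t)/C_n'(t)$ has $P(0)=0$ and $P'(0)=1$. At the points $z_i$ it takes alternately the values $\pm\mu$, where $\mu=\sin(\pi/2n)/n$.

Suppose that a real $q\in\Pi_m$ satisfied $|z_iq(z_i)|<\mu$ for all $i$. Then $(P(z)-zq(z))/z^2$ would be a polynomial of degree at most $n-2$ with $n-1$ sign changes, which is impossible. The polynomial constructed after (10) has $|z_iq(z_i)|=1/L$, so $1/L\ge\mu$.

Lemma 13, with $\nu=1$ and $\gamma_i=c_iz_i$, gives a unit vector $f$ with $\|r_m\|\ge\mu$. Since $\sigma_{m+1}\le z_1=1-t$ and $\mu/(1-t)=n^{-1}\cot(\pi/4n)$, the inequality follows. This ratio tends to $4/\pi$. ■

It remains to show that normality cannot be dropped. We adapt the constructions of prescribed convergence curves in [8, 10]. The additional requirement is that the solution belong to $\mathcal H$.

**Proposition 16** *Let $\mathcal H$ be infinite dimensional, and let $\rho_0>\rho_1>\cdots$ tend to zero. There are an injective compact operator $A$ with $\sigma_{2j+1}\le2^{-j}$ for all $j\ge0$, and a vector $g=Af$, such that $\bigcup_m\mathcal K_m(A,g)$ is dense and $\|r_m\|=\rho_m$ for all $m$.*

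**Proof.** Take an orthonormal basis $\{v_j\}_{j\ge1}$, and put

$$g=\sum_jc_jv_j,\qquad c_j=(\rho_{j-1}^2-\rho_j^2)^{1/2}>0.$$

Orthonormalizing $g,v_1,v_2,\dots$ gives a second orthonormal basis $\{w_j\}_{j\ge1}$. Choose $0=n_0<n_1<\cdots$ with $\rho_{n_k}\le4^{-k}$ for $k\ge1$, and let

$$y_k=\sum_{n_{k-1}<j\le n_k}c_jv_j,\qquad t_k=2^k\|y_k\|.$$

Then $\{t_k\}\in\ell_2$, because $\|y_k\|\le\rho_{n_{k-1}}$. Define

$$Aw_{n_k}=y_k/t_k,\qquad Aw_j=2^{-j}v_j\quad\text{for } j\notin\{n_1,n_2,\dots\}.$$

The two formulas exhibit $A$ as a sum of two operators, each with $j$-th singular value at most $2^{-j}$. Hence $\sigma_{2j+1}\le2^{-j}$. The vector $f=\sum_kt_kw_{n_k}$ satisfies $Af=g$.

With respect to the two bases, $A$ is a direct sum of finite upper triangular blocks with nonzero diagonal entries. So $A$ is injective, and it maps $\operatorname{span}\{w_1,\dots,w_m\}$ onto $\operatorname{span}\{v_1,\dots,v_m\}$. By induction, $\mathcal K_m(A,g)=\operatorname{span}\{w_1,\dots,w_m\}$. The Krylov subspaces therefore have dense union, and $\|r_m\|^2=\sum_{j>m}c_j^2=\rho_m^2$. ■

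Taking $\rho_m=1/\log(m+2)$ shows that [19, Th. 15] needs a further hypothesis, even when the Krylov subspaces have dense union. Theorem 12 shows that normality is sufficient.

## 6 Conclusion

For compact normal operators and solvable equations, the GMRES residual at step $m$ is at most four times the worst-case TSVD residual with $m$ terms. The best factor independent of $m$ is 4 in the normal case and $4/\pi$ in the self-adjoint case, while no finite factor exists for general compact operators. The polynomial behind the normal estimate is obtained nonconstructively, but GMRES does at least as well by its minimization property.

These estimates concern the residuals and the approximation power of the Krylov subspaces. They do not bound the error of the GMRES iterate itself. We have also not determined the best constant for a fixed $m\ge1$.
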